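# A Short Proof of Cross-Validation Consistency for Error Functionals in High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Patil, Rinaldo and Tibshirani (2022). It states that generalized and leave-one-out cross-validation (GCV and LOOCV) are almost surely consistent for linear functionals of the out-of-sample error distribution of ridge regression, when dimension and sample size grow proportionally. We keep its full generality: slightly more than four moments, no model for the response, any continuous error function of quadratic growth, and regularization that may be zero or negative. The proof rests on one estimate, that doubling the number of folds changes the centered cross-validation error by $O(n^{-1/2})$. This replaces a martingale step in the original argument that is not valid as written, and it also gives a rate for LOOCV.

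## 1 INTRODUCTION

Cross-validation is usually asked for one number, the mean squared prediction error, but its residuals carry more information. Patil, Rinaldo and Tibshirani (2022), henceforth PRT, use the GCV and LOOCV residuals of ridge regression to estimate the whole distribution of the prediction error. Their central result is their Theorem 3, on consistent estimation of linear functionals of this distribution. Their results on weak convergence, quantiles and tuning all build on it.

In this paper we reprove that theorem. The difficulty is that every leave-one-out residual depends on all of the data. In $k$-fold cross-validation, by contrast, the residuals within a fold are independent given the other folds. We therefore start from a fixed number of folds and double it until each fold is a single point. Within a fold of size $m$, a doubling moves the fit by about $\sqrt{m/n}$, and averaging $m$ independent centered terms gains a factor $1/\sqrt m$. Each doubling thus costs $n^{-1/2}$, and about $\log_2 n$ doublings are needed.

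### 1.1 Summary of Contributions

- **A shorter proof.** We prove Theorem 3 of PRT under its original assumptions. We use no moduli of continuity, no truncation of the error function, no bound on the largest sample eigenvalue, and no imported asymptotic equivalent for the GCV denominator. Beyond textbook facts, positive regularization needs only Burkholder's inequality. Zero or negative regularization also needs the standard lower bound on the smallest sample eigenvalue, which PRT use as well.
- **A repair.** Appendix A.2 of PRT treats the centered leave-one-out losses as martingale differences, although they are not adapted. Fold doubling supplies the missing concentration.
- **By-products.** We obtain a rate of $n^{-1/2}\log n$ for LOOCV with pseudo-Lipschitz error functions, one null set for all error functions, and convergence in Wasserstein distance.

### 1.2 Related Work

For squared error, almost sure consistency was studied by Patil et al. (2021) and, for GCV under misspecification, by Shinkyu (2026). Stark and Dörnemann (2026) and Young et al. (2026) give results in probability for GCV. For more general losses, stability arguments in the tradition of Bousquet and Elisseeff (2002) give convergence in probability or in mean square (Steinberger and Leeb, 2018; Amann et al., 2023; Zou et al., 2026). A variance bound of order $1/n$ is not summable, so it does not yield the almost sure statement. Patil et al. (2024) obtain almost sure results for gradient descent under a transportation inequality, which excludes heavy tails. We know of no other proof of the theorem in the generality of PRT.

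Telescoping over nested partitions is due to Bousquet, Klochkov and Zhivotovskiy (2020), who built on Feldman and Vondrák (2019). Yuan and Li (2023) extended it to $L_q$-stability. Those arguments telescope conditional expectations, whose increments need a further concentration inequality. We telescope actual ridge fits, whose increments are explicit. The formula for these increments is a block version of the classical data augmentation proof of the leave-one-out shortcut (Craven and Wahba, 1979; see also Patil et al., 2024, Section 5.1). The ridgeless shortcut is from Hastie et al. (2019). As in PRT, we treat LOOCV first and reach GCV through concentration of quadratic forms.

## 2 PRELIMINARIES

The data are i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]=\{1,\dots,n\}$, stacked into $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. All limits are taken as $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. The law of a pair may change with $n$, and the data sets for different $n$ may be coupled in any way.

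### 2.1 Ridge Regression

For $\lambda\in\mathbb R$, with $\dagger$ denoting the pseudoinverse, the ridge estimator and its smoother matrix are

$$\widehat\beta_\lambda=(X^\top X/n+\lambda I)^\dagger X^\top y/n,\qquad L_\lambda=X(X^\top X/n+\lambda I)^\dagger X^\top/n .$$

### 2.2 Out-of-Sample Error

Let $(x_0,y_0)$ be an independent copy of a training pair. Write $P_\lambda$ for the law of $y_0-x_0^\top\widehat\beta_\lambda$ given $X,y$, and $F_\lambda$ for its distribution function. For an error function $t:\mathbb R\to\mathbb R$, the target is $T_\lambda=\int t\,dP_\lambda$.

### 2.3 Cross-Validation

Put $R=I-L_\lambda$, except when $\lambda=0$ and $\operatorname{rank}(X)=n$, in which case put $R=(XX^\top)^{-1}$. The LOOCV and GCV residuals are

$$r_i^{\rm loo}=\frac{[Ry]_i}{R_{ii}},\qquad r_i^{\rm gcv}=\frac{[Ry]_i}{\operatorname{tr}[R]/n}. \tag{1}$$

Their empirical distributions $\widehat P_\lambda^{\rm loo}$ and $\widehat P_\lambda^{\rm gcv}$ are the estimators (11)–(14) of PRT. Integrating $t$ against them gives $\widehat T_\lambda^{\rm loo}$ and $\widehat T_\lambda^{\rm gcv}$.

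## 3 DISTRIBUTION ESTIMATION

The assumptions are those of PRT. The constants in them do not depend on $n$.

**Assumption 1** (Features). We have $x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is deterministic and symmetric with spectrum in $[r_{\min},r_{\max}]\subset(0,\infty)$. The entries of $z_i$ are i.i.d., centered and of variance one, with $\mathbb E|z_{ij}|^{4+\mu}\le M_z$ for some $\mu>0$.

**Assumption 2** (Response). The response is centered, and $\mathbb E|y_i|^{4+\nu}\le M_y$ for some $\nu>0$.

Set $\lambda_{\min}=-(1-\sqrt\gamma)^2r_{\min}$, and let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 1** (Distribution estimation). *Let Assumptions 1 and 2 hold and let $\lambda>\lambda_{\min}$. Almost surely,*

$$W_2(\widehat P_\lambda^{\rm gcv},P_\lambda)\to0\quad\text{and}\quad W_2(\widehat P_\lambda^{\rm loo},P_\lambda)\to0 .$$

*Moreover, both empirical distribution functions differ from $F_\lambda$ by $o(1)$ at every $u$ such that*

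$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\,[F_\lambda(u+\epsilon)-F_\lambda(u-\epsilon)]=0. \tag{2}$$

Condition (2) holds, for example, when $P_\lambda$ has a weak limit with no atom at $u$.

PRT describe their weak convergence theorem in two ways. Their Section 4.1 identifies it with consistency for bounded continuous $t$, which we prove in full. Their Section 3 phrases it through distribution functions, asking only that $F_\lambda$ be continuous at $u$ for all large $n$. When the target moves with $n$, the second form does not follow from the first: consider the uniform laws on $[-1/n,0]$ and $[0,1/n]$ at $u=0$. Their Appendix D sends $\epsilon\to0$ after $n\to\infty$, and (2) is what justifies that step. We make no claim about distribution functions without (2).

Theorem 1 is a by-product of the main theorem, to which we now turn.

## 4 FUNCTIONAL ESTIMATION

**Assumption 3** (Quadratic growth). For some $c>0$, we have $|t(u)|\le c(1+u^2)$ for all $u$.

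**Theorem 2** (Linear functional estimation; Theorem 3 of PRT). *Let Assumptions 1 and 2 hold and let $\lambda>\lambda_{\min}$. Almost surely, for every continuous $t$ satisfying Assumption 3,*

$$\widehat T_\lambda^{\rm gcv}-T_\lambda\to0\quad\text{and}\quad\widehat T_\lambda^{\rm loo}-T_\lambda\to0 .$$

The main step is the following bound. Here and below, $q=2+\min\{\mu,\nu\}/2$.

**Proposition 3** (Rate for LOOCV). *In the same setting there are events $\Omega_n$, which almost surely occur for all large $n$ and always occur if $\lambda>0$, with the following property. If*

$$|t(u)-t(v)|\le c\,(1+|u|+|v|)\,|u-v|\quad\text{for all }u,v, \tag{3}$$

*then for a constant $C$ and all large $n$,*

$$\big\|(\widehat T_\lambda^{\rm loo}-T_\lambda)\,\mathbb I_{\Omega_n}\big\|_{L_q}\le C\,\frac{\log n}{\sqrt n}.$$

**Proof overview.** There are three steps. (i) Fold doubling proves Proposition 3. Since $q>2$, the $q$-th power of the bound is summable. (ii) The GCV residuals are the LOOCV residuals times bounded weights that are close to one on average. (iii) We apply (i) to $u^2$, sines and cosines. This gives weak convergence and uniformly integrable squares along subsequences, which covers every $t$ at once. The supplement contains the complete proofs.

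## 5 DISCUSSION

The doubling argument uses two properties of ridge regression: the fit has bounded moments, and deleting $m$ observations moves it by $O(\sqrt{m/n})$. The same argument applies to any linear predictor with these properties. We have not revisited the uniform and variational extensions in PRT (their Theorems 4–6), which take the main theorem as an input. It would be interesting to remove the logarithm from Proposition 3, as Nguyen-Cung and Nguyen (2026) have done for uniformly stable algorithms.

## References

N. Amann, H. Leeb, and L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596, 2023.

Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21:1275–1294, 1993.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

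O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I*, 334:495–500, 2002.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 170:847–889, 2018. Numbering as in arXiv:1509.02231.

P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numerische Mathematik*, 31:377–403, 1979.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

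T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. arXiv:1903.08560, 2019.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *AISTATS*, 2021.

P. Patil, A. Rinaldo, and R. J. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. In *AISTATS*, 2022.

P. Patil, Y. Wu, and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793, 2024.

A. Shinkyu. Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955, 2026.

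T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. arXiv:1809.01412, 2018.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

E. Young, G. Montúfar, and R. Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118, 2026.

X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. In *ICLR*, 2023.

H. Zou, K. Rahnama Rad, and A. Maleki. A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189, 2026.

# Supplementary Material

Appendix A proves Proposition 3 and Theorem 2, Appendix B deduces Theorem 1, and Appendix C records the standard results we use. Throughout, $\lambda$ is fixed, $n$ is large, and $C$ denotes deterministic constants that do not depend on $n$ or on any index set.

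## A PROOFS RELATED TO Theorem 2

For nonempty $S\subseteq[n]$, let $X_S,y_S$ contain the observations in $S$. Keeping the normalization by $n$, define

$$H_S=(X_S^\top X_S/n+\lambda I)^\dagger X_S^\top/n,\qquad \beta_S=H_Sy_S,\qquad
\Gamma_S=\begin{cases}X_S^\top X_S/n+\lambda I,&\gamma\le1,\\ X_SX_S^\top/n+\lambda I,&\gamma>1.\end{cases}$$

Thus $\widehat\beta_\lambda=\beta_{[n]}$. We write $-B$ for $[n]\setminus B$ and $-i$ for $[n]\setminus\{i\}$.

Let $\kappa=\lambda$ if $\lambda>0$, and $\kappa=(\lambda-\lambda_{\min})/2$ otherwise. Call $S$ *regular* if $\Gamma_S\succeq\kappa I$, and let $\chi_S$ be the indicator of this event. It depends only on $X_S$.

Let $\mathcal B_k$ be the partition of $[n]$ into nonempty residue classes modulo $k$. Let $\Omega_n$ be the event that $-B$ is regular for every subset $B$, possibly empty, of a fold of $\mathcal B_K$. Lemma 4 provides a constant $K$ for which $\Omega_n$ almost surely occurs for all large $n$. When $\lambda>0$, every set is regular and all indicators below equal one.

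Since $q>2$, Markov's inequality and the Borel–Cantelli lemma give

$$\|V_n\|_{L_q}\le Cn^{-1/2}\log n\quad\Longrightarrow\quad V_n\to0\ \text{ almost surely}. \tag{4}$$

### A.1 Fold Doubling: Proof of Proposition 3

For deterministic $b,b'\in\mathbb R^p$, define

$$T(b)=\mathbb E\,t(y_0-x_0^\top b),\qquad f_i(b)=t(y_i-x_i^\top b)-T(b),$$

$$D(b,b')=(1+\|b\|_2+\|b'\|_2)\,\|b-b'\|_2 .$$

We have $\|y_i\|_{L_{2q}}\le C$, and $\|x_i^\top b\|_{L_{2q}}\le C\|b\|_2$ by Lemma 9. So (3) and the Cauchy–Schwarz inequality give

$$\|f_i(b)\|_{L_q}\le C(1+\|b\|_2)^2,\qquad |T(b)-T(b')|+\|f_i(b)-f_i(b')\|_{L_q}\le C\,D(b,b'). \tag{5}$$

By the stability of ridge regression (Lemma 6) and Cauchy–Schwarz again, for $S\subseteq U$,

$$\big\|\chi_S(1+\|\beta_S\|_2)^2\big\|_{L_q}\le C,\qquad \big\|\chi_S\chi_U\,D(\beta_S,\beta_U)\big\|_{L_q}\le C\sqrt{|U\setminus S|/n}. \tag{6}$$

Consider the centered $k$-fold cross-validation error

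$$\Delta_k=\frac1n\sum_{B\in\mathcal B_k}\sum_{i\in B}f_i(\beta_{-B}).$$

**Start.** Given the observations outside $B$, the terms $f_i(\beta_{-B})$, $i\in B$, are independent and centered. Apply Lemma 8 conditionally, then (5) and (6). This bounds the $L_q$ norm of $\chi_{-B}\sum_{i\in B}f_i(\beta_{-B})$ by $C\sqrt{|B|}$. Since $K$ is a constant,

$$\|\Delta_K\,\mathbb I_{\Omega_n}\|_{L_q}\le C/\sqrt n .$$

**Doubling.** Let $k$ be a multiple of $K$. Each $B\in\mathcal B_{2k}$ consists of every other element of some $B^+\in\mathcal B_k$, so $|B^+\setminus B|\le|B|+1\le2|B|$. The observations outside $B$ determine $\beta_{-B}$, $\beta_{-B^+}$ and both of their indicators. The same conditional argument therefore gives

$$\Big\|\chi_{-B}\chi_{-B^+}\sum_{i\in B}\big\{f_i(\beta_{-B})-f_i(\beta_{-B^+})\big\}\Big\|_{L_q}
\le C\sqrt{|B|}\,\big\|\chi_{-B}\chi_{-B^+}D(\beta_{-B^+},\beta_{-B})\big\|_{L_q}\le \frac{C|B|}{\sqrt n}.$$

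Both indicators equal one on $\Omega_n$. Summing over $B\in\mathcal B_{2k}$ and dividing by $n$, we get

$$\|(\Delta_{2k}-\Delta_k)\,\mathbb I_{\Omega_n}\|_{L_q}\le C/\sqrt n .$$

**End.** After $\lceil\log_2n\rceil$ doublings we reach some $k\ge n$, and $\|\Delta_k\mathbb I_{\Omega_n}\|_{L_q}\le Cn^{-1/2}\log n$. All folds are now singletons. On $\Omega_n$, the shortcut formula $r_i^{\rm loo}=y_i-x_i^\top\beta_{-i}$ (Lemma 7) gives

$$\widehat T_\lambda^{\rm loo}-T_\lambda=\Delta_k+\frac1n\sum_{i=1}^n\big\{T(\beta_{-i})-T(\beta_{[n]})\big\}.$$

By (5) and (6), each term in braces, multiplied by $\mathbb I_{\Omega_n}$, has $L_q$ norm at most $C/\sqrt n$. ∎

### A.2 From LOOCV to GCV

On $\Omega_n$, and for regular $S$, define

$$(A,\ M_S,\ a)=\begin{cases}(I-L_\lambda,\ \ \Gamma_S^{-1},\ \ 1),&\gamma\le1,\\ (\Gamma_{[n]}^{-1},\ \ I-H_SX_S,\ \ \lambda),&\gamma>1.\end{cases} \tag{7}$$

(The matrix $M_S$ is defined whenever $S$ is regular, whether or not $\Omega_n$ occurs.) By Lemma 7, $A$ is a nonzero multiple of $R$. Hence $r_i^{\rm gcv}=w_ir_i^{\rm loo}$, where $w_i=A_{ii}/\bar A$ and $\bar A=\operatorname{tr}[A]/n$. We claim that, almost surely,

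$$0<w_i\le C\ \text{ for all }i\text{ once }n\text{ is large},\qquad \frac1n\sum_{i=1}^n|w_i-1|\to0. \tag{8}$$

Put $m=a+\operatorname{tr}[M_{[n]}\Sigma]/n$. On $\Omega_n$, Lemma 7 gives $|m|\le C$, $0<A_{ii}\le C$, and

$$\frac1{A_{ii}}-m=\frac{x_i^\top M_{-i}x_i-\operatorname{tr}[M_{-i}\Sigma]}{n}+\frac{\operatorname{tr}[(M_{-i}-M_{[n]})\Sigma]}{n}.$$

The last term is at most $C/n$ in absolute value, because $M_{-i}-M_{[n]}$ has bounded norm and rank at most one. When $-i$ is regular, $\|\Sigma^{1/2}M_{-i}\Sigma^{1/2}\|_F\le C\sqrt n$. So Lemma 9, applied given $X_{-i}$, bounds the $L_q$ norm of $\chi_{-i}$ times the first term by $C/\sqrt n$. Multiplying the display by $A_{ii}$ yields $\|(1-mA_{ii})\mathbb I_{\Omega_n}\|_{L_q}\le C/\sqrt n$. By (4),

$$\delta_n=\frac1n\sum_{i=1}^n|1-mA_{ii}|\to0\quad\text{almost surely}.$$

Now $|1-m\bar A|\le\delta_n$. Hence $\bar A\ge1/C$ eventually, which gives the first part of (8). Writing $w_i-1=(mA_{ii}-m\bar A)/(m\bar A)$ bounds the average in (8) by $2\delta_n/(1-\delta_n)$, which gives the second.

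### A.3 General Error Functions: Proof of Theorem 2

By Lemma 8 and (4), $\|y\|_2^2/n-\mathbb Ey_1^2\to0$ almost surely. On $\Omega_n$ we have $\|\widehat\beta_\lambda\|_2\le C\|y\|_2/\sqrt n$ by Lemma 5. Together with Proposition 3 and (4), this gives an event of probability one on which:

- $\|\widehat\beta_\lambda\|_2$ stays bounded;
- (8) holds;
- $\widehat T_\lambda^{\rm loo}-T_\lambda\to0$ for $t(u)=u^2$, $\cos(\theta u)$ and $\sin(\theta u)$, for all rational $\theta$.

Fix an outcome in this event and an arbitrary subsequence.

**The target.** By Lemma 9, the laws $P_\lambda$ have bounded moments of order $2q$. So $u^2$ is uniformly integrable under them, and along a further subsequence they converge weakly to a law $P$, together with their second moments.

**LOOCV.** Along this subsequence, the second moments of $\widehat P_\lambda^{\rm loo}$ converge to that of $P$, so these laws are tight. The characteristic function of any weak limit agrees with that of $P$ on the rationals, hence everywhere. Thus $\widehat P_\lambda^{\rm loo}\to P$ weakly. Because the second moments also converge, $u^2$ is uniformly integrable under $\widehat P_\lambda^{\rm loo}$.

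**GCV.** Uniform integrability passes to $\widehat P_\lambda^{\rm gcv}$ because $|r_i^{\rm gcv}|\le C|r_i^{\rm loo}|$. Weak convergence to $P$ passes too, because by (8),

$$\frac1n\sum_{i=1}^n|r_i^{\rm gcv}-r_i^{\rm loo}|\le\Big(\frac Cn\sum_{i=1}^n|w_i-1|\Big)^{1/2}\Big(\frac1n\sum_{i=1}^n(r_i^{\rm loo})^2\Big)^{1/2}\to0 .$$

It follows that, for every continuous $t$ of quadratic growth, $T_\lambda$, $\widehat T_\lambda^{\rm loo}$ and $\widehat T_\lambda^{\rm gcv}$ all converge to $\int t\,dP$ along the further subsequence. The first subsequence was arbitrary, so their differences tend to zero along the full sequence. ∎

### A.4 Auxiliary Lemmas

**Lemma 4** (Regularity). *For a suitable constant $K\ge2$, almost surely $\Omega_n$ occurs for all large $n$.*

*Proof.* If $\lambda>0$, take $K=2$. Otherwise $\lambda_{\min}<0$, so $\gamma\ne1$, and $\lambda+r_{\min}(1-\sqrt\gamma)^2=2\kappa$. Write $X=Z\Sigma^{1/2}$.

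If $\gamma>1$, take $K=2$. Since $XX^\top\succeq r_{\min}ZZ^\top$, Lemma 10 applied to $Z^\top$ shows that $[n]$ is eventually regular. Then so is every $S$, because $\Gamma_S$ is a principal submatrix of $\Gamma_{[n]}$.

If $\gamma<1$, choose $K$ with $1-1/K>\gamma$ and $\lambda+r_{\min}(\sqrt{1-1/K}-\sqrt\gamma)^2>\kappa$. By Lemma 10 applied to $Z_{-B}$, the $K$ sets $-B$ with $B\in\mathcal B_K$ are eventually regular. Then so are their supersets, because $\Gamma_S$ increases with $S$. ∎

**Lemma 5** (Refitting). *Let $S\subseteq U$ be regular. Then $\|H_U\|_{\rm op}\le C/\sqrt n$. Moreover, for any response vector $y$,*

$$\beta_U-\beta_S=H_Uv,\qquad\text{where } v_j=(y_j-x_j^\top\beta_S)\,\mathbb I\{j\notin S\},\quad j\in U. \tag{9}$$

*Proof.* Each nonzero singular value $s$ of $X_U/\sqrt n$ satisfies $s^2+\lambda\ge\kappa$. The nonzero squared singular values of $\sqrt nH_U$ are

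$$\frac{s^2}{(s^2+\lambda)^2}\le\frac1\kappa+\frac{|\lambda|}{\kappa^2}.$$

For (9), we must show that $H_U\tilde y=\beta_S$, where $\tilde y=y_U-v$. This vector has entries $y_j$ on $S$ and $x_j^\top\beta_S$ off $S$.

If $\gamma\le1$, then $H_U=\Gamma_U^{-1}X_U^\top/n$. Adding $\sum_{j\in U\setminus S}x_jx_j^\top\beta_S/n$ to both sides of $\Gamma_S\beta_S=X_S^\top y_S/n$ gives $\Gamma_U\beta_S=X_U^\top\tilde y/n$, as required.

If $\gamma>1$, the singular value decomposition gives $H_U=X_U^\top\Gamma_U^{-1}/n$, and likewise for $S$. Let $\alpha\in\mathbb R^U$ be $\Gamma_S^{-1}y_S$ padded with zeros. Then $X_U^\top\alpha/n=\beta_S$ and $\Gamma_U\alpha=X_U\beta_S+\lambda\alpha=\tilde y$, as required. ∎

**Lemma 6** (Stability). *For deterministic $S\subseteq U$,*

$$\big\|\chi_S\|\beta_S\|_2^2\big\|_{L_q}\le C,\qquad \big\|\chi_S\chi_U\|\beta_U-\beta_S\|_2^2\big\|_{L_q}\le C\,|U\setminus S|/n .$$

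*Proof.* Lemma 5 gives

$$\chi_S\|\beta_S\|_2^2\le\frac Cn\sum_{j\in S}y_j^2,\qquad \chi_S\chi_U\|\beta_U-\beta_S\|_2^2\le\frac Cn\sum_{j\in U\setminus S}\chi_S\,(y_j-x_j^\top\beta_S)^2 .$$

The first claim follows from the triangle inequality in $L_q$. In the second sum, $(x_j,y_j)$ is independent of $(\chi_S,\beta_S)$. So each term is bounded in $L_q$, by Lemma 9 and the first claim. ∎

**Lemma 7** (Leave-one-out identities). *In the notation of (7), $M_S$ is symmetric with $\|M_S\|_{\rm op}\le C$ for regular $S$. On $\Omega_n$, the matrix $A$ is a nonzero multiple of $R$, the difference $M_{-i}-M_{[n]}$ has rank at most one, and*

$$1/A_{ii}=a+x_i^\top M_{-i}x_i/n,\qquad 0<A_{ii}\le C,\qquad r_i^{\rm loo}=y_i-x_i^\top\beta_{-i}.$$

*Proof.* Suppose $\gamma\le1$. Then $A=R$, since $\lambda=0$ forces $\gamma<1$ and hence $p<n$. Also $0\prec M_S\preceq I/\kappa$. The Sherman–Morrison formula gives the rank bound and the expression for $1/A_{ii}$, which shows that $0<A_{ii}\le1$.

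Suppose $\gamma>1$. Then $R=\lambda A$ if $\lambda\neq0$, and $R=A/n$ if $\lambda=0$. Also $0\prec A\preceq I/\kappa$. The matrix $M_S=I-X_S^\top\Gamma_S^{-1}X_S/n$ has eigenvalues $1$ or $\lambda/(s^2+\lambda)$ with $s^2+\lambda\ge\kappa$, so it is bounded. The expression for $1/A_{ii}$ is the Schur complement formula. Applying (9) with $y=Xb$ shows that $(M_{-i}-M_{[n]})b$ is a multiple of the $i$-th column of $H_{[n]}$ for every $b$, which gives the rank bound.

Finally, take $S=-i$ and $U=[n]$ in the proof of Lemma 5. Then $[A\tilde y]_i$ equals $\tilde y_i-x_i^\top\beta_{-i}=0$ if $\gamma\le1$, and equals $\alpha_i=0$ if $\gamma>1$. Hence $[Ay]_i=[Av]_i=A_{ii}(y_i-x_i^\top\beta_{-i})$. ∎

## B PROOF OF Theorem 1

Work on the event of Appendix A.3. Every subsequence has a further subsequence along which $P_\lambda$, $\widehat P^{\rm loo}_\lambda$ and $\widehat P^{\rm gcv}_\lambda$ converge weakly to one law, together with their second moments. This is convergence in $W_2$ (Villani, 2009, Theorem 6.9), so the triangle inequality gives the first claim.

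Let $\widehat F$ be either empirical distribution function. Apply Theorem 2 to a continuous function lying between the indicators of $(-\infty,u]$ and $(-\infty,u+\epsilon]$, and to its translate by $-\epsilon$. This gives

$$F_\lambda(u-\epsilon)-o(1)\le\widehat F(u)\le F_\lambda(u+\epsilon)+o(1),$$

and (2) gives the second claim. ∎

## C SUPPLEMENTARY RESULTS

The first result is the square function inequality of Burkholder (1973), followed by the triangle inequality in $L_{s/2}$.

**Lemma 8** (Moments of sums). *For $s\ge2$ and martingale differences $\xi_j$, in particular for independent centered variables,*

$$\Big\|\sum_j\xi_j\Big\|_{L_s}\le C_s\Big(\sum_j\|\xi_j\|_{L_s}^2\Big)^{1/2}.$$

The next bounds are well-known consequences.

**Lemma 9** (Linear and quadratic forms). *Let $z$ be a vector of any dimension with entries as in Assumption 1. For a deterministic vector $b$ and a deterministic symmetric matrix $G$,*

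$$\|z^\top b\|_{L_{2q}}\le C\|b\|_2,\qquad \|z^\top Gz-\operatorname{tr}[G]\|_{L_q}\le C\|G\|_F .$$

*Proof.* The first bound is immediate from Lemma 8. For the second, apply Lemma 8 to the martingale differences $G_{jj}(z_j^2-1)+2z_j\sum_{l<j}G_{jl}z_l$. By the first bound, their $L_q$ norms are at most $C(\sum_lG_{jl}^2)^{1/2}$. ∎

The last result is needed only for $\lambda\le0$.

**Lemma 10** (Smallest singular value). *Let $Z$ be an $N\times d$ matrix with i.i.d. entries as in Assumption 1, where $N/n\to\rho_1$, $d/n\to\rho_2$ and $\rho_1>\rho_2>0$. Then, almost surely,*

$$\liminf_{n\to\infty}s_{\min}(Z)^2/n\ge(\sqrt{\rho_1}-\sqrt{\rho_2})^2 .$$

*Proof.* When the matrices are corners of one infinite i.i.d. array, this is the theorem of Bai and Yin (1993). To allow varying laws and arbitrary couplings, we combine two published results.

Chafaï and Tikhomirov (2018, Theorem 1.5) show that $\liminf\mathbb E[s_{\min}(Z)^2]/(\sqrt N-\sqrt d)^2\ge1$ in this regime, for i.i.d. centered isotropic rows $z$, under two conditions that must hold uniformly in the dimension:

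- the variables $(z^\top b)^2$ with $\|b\|_2=1$ are uniformly integrable;
- $\mathbb P(\|\Pi z\|_2^2-r\ge rf(r))\le g(r)$ for every orthogonal projection $\Pi$ of rank $r\ge1$, where $f:\mathbb N\to[0,1]$ and $g:\mathbb N\to[0,\infty)$ tend to zero.

Both follow from Lemma 9, with $f(r)=r^{-1/4}$ and $g(r)=Cr^{-1/2}$. (Their sequence is indexed by $d$, so we apply the result along subsequences on which $d$ increases.)

Bousquet's inequality (Bousquet, 2002; Boucheron et al., 2013, Theorem 12.5) concerns $V=\sup_h\sum_{i=1}^Nh(z_i)$, for i.i.d. $z_i$ and a countable class of centered functions $h\le1$ of variance at most $\sigma^2$. It states that, for $x>0$,

$$\mathbb P(V\ge\mathbb EV+x)\le\exp\Big(-\frac{x^2}{2(N\sigma^2+2\mathbb EV+x/3)}\Big).$$

Take $h(z)=1-(z^\top b)^2$, with $b$ in a countable dense subset of the unit sphere. Then $V=N-s_{\min}(Z)^2\le N$ and $\sigma^2\le C$. So for each $\epsilon>0$, the probability that $s_{\min}(Z)^2$ falls $\epsilon n$ below its mean is exponentially small in $n$. The Borel–Cantelli lemma completes the proof. ∎
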